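# Two Agents Suffice: Lower Bounds for Computing Feasible EF1 Allocations

Claude

*Autonomous unpublished manuscript*

## Abstract

Under budget constraints, allocations that are feasibly envy-free up to one good (FEF1) can be computed in polynomial time. Lim and Teh asked whether this remains possible if, between agents, a single removed good must work for all feasible subsets of a bundle (strong FEF1). We show that this problem is NP-hard already for two agents who both value each good at its size. The hardness persists if any fixed fraction less than one of the envied bundle may be removed, and if fairness towards the unallocated goods is replaced by any constant approximation of the maximum Nash welfare. With different valuations, the problem is NP-hard for two budgets within any fixed factor greater than one. Our main tool is a gap theorem for Subset Sum: for every fixed $\varepsilon>0$, it is NP-hard to distinguish instances with no solution from instances in which every $\varepsilon$ fraction of the numbers contains one. We also determine how accurate an optimization oracle must be for FEF1 under downward-closed constraints. With $m$ goods and relative error $c/m$, the threshold for polynomial query complexity is $c=2$ for one agent and $c=1$ for two or more.

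## 1 Introduction

When indivisible resources are divided, the recipients often differ in how much they can take. Two food banks may agree on the volume and the worth of every pallet in a donation, yet have warehouses of different capacities. *Budget constraints* model this situation: each good has a size, each agent has a budget, and goods that nobody receives go to a *charity* (Wu et al., 2021). An agent then judges another bundle by those of its subsets that fit her budget.

Envy-freeness up to one good can be adapted to this setting in two ways. Under *FEF1*, a good is removed from each feasible subset separately. Under *strong FEF1*, one good is removed from the envied bundle, after which no feasible subset may be envied (Dror et al., 2021). Allocations satisfying either notion always exist (Barman et al., 2023). FEF1 allocations can be found in strongly polynomial time, both under budget constraints (Hu et al., 2026) and when sizes depend on the agent (Lim and Teh, 2026).

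Lim and Teh also examined how far their algorithm could be improved. They proved that it is NP-hard to achieve strong FEF1 between agents together with FEF1 towards the charity. Their reduction uses polynomially many agents, each with her own sizes. For common sizes, they observed that equal budgets are tractable and left different budgets open.

The obstacle is that the algorithm chooses the bundles. Fairness towards the charity can force an agent with a large budget to take about half of the goods, but it does not determine which half. A reduction along these lines therefore needs a hard instance that survives the deletion of an arbitrary half of the goods. In this paper, we construct instances that survive the deletion of any fixed fraction less than one, and use them to settle the question. We also settle a second question of Lim and Teh, on the accuracy of the optimization needed for FEF1 itself.

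### 1.1 Our Results

Valuations are nonnegative and additive throughout. We call a search problem NP-hard if a polynomial-time algorithm for it would imply $\mathrm P=\mathrm{NP}$.

In Section 3, we prove the gap theorem for Subset Sum stated in the abstract (Theorem 3.1). Although Subset Sum is only weakly NP-hard, our proof goes through the PCP theorem, parallel repetition, and Kneser's theorem on sumsets.

In Section 4, we show that strong FEF1 between agents, with FEF1 towards the charity, is NP-hard for two agents who value each good at its common size (Theorem 4.1). This remains true if, say, 99% of the goods in the envied bundle may be removed. It also remains true if the condition on the charity is replaced by any constant approximation of the Nash or utilitarian welfare. In contrast, strong FEF1 is always compatible with half of the maximum Nash welfare, and FEF1 with a $1/(12+\varepsilon)$ fraction of it can be achieved in polynomial time (Lim and Teh, 2026, Corollary 5.3 and Theorem 5.4).

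The two budgets in Theorem 4.1 are far apart. Suppose instead that the smallest budget is at least $1-\kappa$ times the largest. Then, in any FEF1 allocation, envy towards another agent disappears after removing a $\kappa$ fraction of her goods and one further good (Proposition 4.2). For two agents with different valuations, we show that every fixed fraction below $\kappa/(1+2\kappa)$ is NP-hard to achieve together with FEF1 towards the charity (Theorem 4.3). The existing algorithms are thus asymptotically optimal in this respect as $\kappa\to0$.

In Section 5, we consider downward-closed constraints accessed through optimization oracles with relative error $c/m$. Lim and Teh showed that $c=1/2$ suffices for FEF1 and that $c>2$ does not. For two or more agents, we prove that polynomially many queries suffice exactly when $c\le1$. For one agent, they suffice for every $c<2$ (Theorem 5.1).

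Table 1 summarizes the comparison.

| | Lim and Teh (2026) | This paper |
|---|---|---|
| Hardness of strong FEF1 between agents | Many agents, agent-specific sizes | Two agents, common sizes |
| Removals that the hardness tolerates | Any fixed number | Any fixed fraction below $1$ |
| Threshold for $c$, one agent | Between $1/2$ and $2$ | $2$ |
| Threshold for $c$, two or more agents | Between $1/2$ and $2$ | $1$ |

*Table 1: Previous and new bounds.*

### 1.2 Related Work

Barman et al. (2023) gave a pseudo-polynomial algorithm for FEFx, a notion that implies strong FEF1. Our NP-hardness results therefore cannot hold in the strong sense unless $\mathrm P=\mathrm{NP}$. Hu et al. (2026) showed that verifying FEF1 is coNP-complete for two agents with identical valuations; there, the allocation is part of the input. Barman and Suzuki (2024) convert any allocation into an EF1 allocation with a constant fraction of its Nash welfare under subadditive valuations. Their method yields strong FEF1 between agents if knapsack problems can be solved exactly. Theorem 4.1 shows that no efficient method gives a constant approximation with this fairness guarantee unless $\mathrm P=\mathrm{NP}$.

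The closest result to Theorem 3.1 that we know of is due to Bennett et al. (2016), who showed that Subset Sum stays hard when numbers are deleted *at random*. Our deletions are adversarial. Grüne and Wulf (2025) proved that deciding whether a given number of deletions can destroy all solutions is $\Sigma_2^p$-complete. We borrow the term "resilient" from Kun and Reyzin (2014), who studied formulas and graphs that remain satisfiable or colorable under a bounded number of changes.

Several ideas in Section 3.1 come from earlier work. Games whose perfect strategies cover all possible answers were used by Feige and Kilian (1998) and Feige et al. (2002). Superimposing an unconstrained expander is a step in the work of Dinur (2007), and decoding short lists by random choice goes back to Lund and Yannakakis (1994).

## 2 Preliminaries

There are $n$ agents and a set $M$ of $m$ goods. Agent $i$ has an additive valuation $v_i$ and a downward-closed family $\mathcal F_i\ni\varnothing$ of feasible bundles. Under *budget constraints*, each good has a size $s(g)>0$, and $\mathcal F_i=\{T:s(T)\le B_i\}$, where $s(T)=\sum_{g\in T}s(g)$. Numbers are encoded in binary. We write
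$$\mathrm{OPT}_i(D):=\max\{v_i(T):T\subseteq D,\ T\in\mathcal F_i\}.$$

An *allocation* consists of disjoint bundles $A_i\in\mathcal F_i$, and the remaining goods form the charity $C$. The utility of agent $i$ is $u_i:=v_i(A_i)$. The *Nash welfare* is the geometric mean of the utilities, and the *utilitarian welfare* is their sum.

**Definition 2.1.** Agent $i$ is *FEF1 towards* a set $D$ if $u_i\ge v_i(T)-\max_{g\in T}v_i(g)$ for every nonempty $T\subseteq D$ with $T\in\mathcal F_i$. An allocation is *FEF1* if every agent is FEF1 towards the charity and towards every other agent's bundle.

**Definition 2.2.** For $\theta\in[0,1)$, an allocation is *strongly envy-free up to a $\theta$ fraction ($\theta$-SEF)* if, for all agents $i\neq j$, there is a set $R\subseteq A_j$ with $|R|\le\lceil\theta|A_j|\rceil+1$ and $u_i\ge\mathrm{OPT}_i(A_j\setminus R)$.

The case $\theta=0$ is exactly *strong FEF1 between agents*, and the requirement weakens as $\theta$ grows.

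A *game* consists of a distribution on pairs $(x,y)$ of vertices and, for each pair, a constraint on pairs of labels. Its *value* is the maximum, over two labelings $f,f'$, of the probability that $(f(x),f'(y))$ satisfies the constraint. Its *$r$-fold repetition* draws $r$ pairs independently, labels $r$-tuples of vertices by $r$-tuples of labels, and imposes all $r$ constraints. We use four known results.

**(F1)** There is a constant $\mu>0$ such that it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\mu$ fraction of the edges monochromatic (Petrank, 1994; Feige et al., 2002).

**(F2)** For every $t$, one can construct in time polynomial in $t$ a symmetric nonnegative integer $t^2\times t^2$ matrix with row sums $8$ whose norm on the vectors orthogonal to the all-ones vector is at most $5\sqrt2$ (Gabber and Galil, 1981; Hoory et al., 2006, Section 8).

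**(F3)** For all $\zeta,\eta>0$, there is an $r$ such that the $r$-fold repetition of any game with three labels and value at most $1-\zeta$ has value at most $\eta$ (Raz, 1998; Holenstein, 2009).

**(F4)** Let $Y$ be a nonempty subset of a finite abelian group, let $LY$ be the set of sums of $L$ not necessarily distinct elements of $Y$, and let $J$ be the subgroup $\{x:x+LY=LY\}$. Then $|LY|\ge L|Y|-(L-1)|J|$ (Kneser's theorem; see Nathanson, 1996, Chapter 4).

## 3 Resilient Subset Sum

This section proves our main technical result. We write $s_{\min}$ and $s_{\max}$ for the smallest and largest sizes.

**Theorem 3.1.** *Fix $\varepsilon\in(0,1)$. Given a set $M$ of $m$ goods with positive integer sizes and an integer $B$, it is NP-hard to distinguish the following cases.*

- *Yes: every $D\subseteq M$ with $|D|\ge\varepsilon m$ has a subset of total size exactly $B$.*
- *No: no subset of $M$ has total size $B$.*

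*This holds even when*
$$s_{\max}\le 2s_{\min}\qquad\text{and}\qquad s_{\max}\le B\le\varepsilon m\,s_{\min}.\tag{1}$$

In the usual reductions to Subset Sum, each digit of the target must be supplied by a small group of goods, and deleting this group destroys all solutions. We instead use congruences with right-hand side zero, which hold automatically if no chosen good takes part in them. They express rules of the form "if this element is used, then so is one of those". We first prove hardness for systems of such rules and then encode the rules by sizes.

### 3.1 Small Closed Sets

A *rule* on a finite set $Z$ has a *head* $z\in Z$ and a *body* contained in $Z\setminus\{z\}$. A set $S\subseteq Z$ is *closed* if it meets the body of every rule whose head lies in $S$.

**Lemma 3.2.** *For all $\delta\in(0,1)$ and $\gamma\ge1$, there is a constant $\Delta$ with the following property. Given rules on a set $Z$, with each element occurring in at most $\Delta$ rules, and a positive integer $k\le|Z|$, it is NP-hard to distinguish the following cases.*

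- *Yes: every subset of $Z$ with at least $\delta|Z|$ elements contains a nonempty closed set with at most $k$ elements.*
- *No: every nonempty closed set has more than $\gamma k$ elements.*

*Proof.* Let $\lambda:=\delta/6$ and $\ell:=2\gamma/\lambda^2$. Take a graph $G$ as in (F1), with vertex set $V_0$ and adjacency matrix $A_G$. By passing to disjoint copies, we may assume that $|V_0|$ is a square. Let $E$ be the matrix from (F2), indexed by $V_0$. Choose a constant $q$ with $(5\sqrt2)^q+6\le\lambda(8^q+6)$, and put
$$A:=I+A_G+E^q.$$
This matrix is symmetric, has row sums $d_0:=8^q+6$, and has norm at most $\lambda d_0$ on the vectors orthogonal to the all-ones vector.

*The game.* We regard $A_{xy}$ as a number of arcs from $x$ to $y$, and draw an arc uniformly at random. The labels are the elements of $\mathbb Z_3$. The constraint on $(x,y)$ requires equal labels if $x=y$, requires different labels if $xy$ is an edge of $G$, and is vacuous otherwise.

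Suppose that $G$ is a no-instance, and that labelings $f,f'$ differ on $t$ vertices. They violate $t$ of the arcs contributed by $I$. Moreover, at least $5\mu|V_0|$ arcs $(x,y)$ contributed by $A_G$ have $f(x)=f(y)$, and at most $5t$ of them have $f'(y)\ne f(y)$. Hence at least
$$t+\max\{0,\,5\mu|V_0|-5t\}\ge\mu|V_0|$$
arcs are violated, and the value is at most $1-\mu/d_0$. By (F3), we can fix a constant $r$ such that the $r$-fold repetition has value at most $\lambda^2/\ell^2$ for every no-instance.

The repeated game has vertex set $V:=V_0^r$, label set $\Sigma:=\mathbb Z_3^r$, and arc matrix $A^{\otimes r}$. Let $k:=|V|$ and $d:=d_0^r$. The matrix $A^{\otimes r}$ is symmetric with row sums $d$, and its eigenvalues orthogonal to the all-ones vector have absolute value at most $\lambda d$. Consequently, the number $e(U)$ of arcs with both ends in a set $U\subseteq V$ satisfies
$$\left|e(U)-\frac{d|U|^2}{k}\right|\le\lambda d|U|.\tag{2}$$

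*The rules.* Let $Z:=V\times\Sigma$. For each $(x,a)\in Z$ and each set $F$ of at least $(1-2\lambda)d$ arcs leaving $x$, create a rule with head $(x,a)$. Its body consists of all $(y,b)$ such that some arc of $F$ ends in $y$ and $(a,b)$ satisfies the constraint on $(x,y)$. Discard the rule if its head lies in its body, since it then imposes no condition. Each element occurs in at most $\Delta:=2^d(1+d|\Sigma|)$ rules, and the construction takes polynomial time.

Given $S\subseteq Z$, say that an arc from $x$ to $y$ *supports* $(x,a)$ if $(a,b)$ satisfies its constraint for some $(y,b)\in S$. By construction, $S$ is closed if and only if each of its elements is supported by more than $2\lambda d$ arcs.

*Yes-instances.* Let $\chi$ be a proper 3-coloring of $G$. For $t\in\Sigma$, define
$$f_t(x_1,\dots,x_r):=(\chi(x_1)+t_1,\dots,\chi(x_r)+t_r).$$
Each $f_t$, used at both ends, satisfies every arc. The sets $\{(x,f_t(x)):x\in V\}$ for $t\in\Sigma$ partition $Z$. Thus, if $Z'\subseteq Z$ has at least $\delta|Z|$ elements, then for some $t$ the set $U:=\{x:(x,f_t(x))\in Z'\}$ has at least $\delta k$ vertices. By (2), $e(U)\ge5\lambda d|U|$.

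Repeatedly delete from $U$ a vertex that has at most $2\lambda d$ arcs into the current set. By symmetry of the arc matrix, each deletion destroys at most $4\lambda d$ arcs, so the process stops at a nonempty set $U'$. The set $\{(x,f_t(x)):x\in U'\}\subseteq Z'$ is closed and has at most $k$ elements.

*No-instances.* Suppose that $S$ is closed and $0<|S|\le\gamma k$. Let $S_x:=\{a:(x,a)\in S\}$ and $U:=\{x:S_x\ne\varnothing\}$. Call an arc *useful* if it supports an element of $S$. There are more than $2\lambda d|U|$ useful arcs, all with both ends in $U$. By (2), $|U|>\lambda k$, so there are more than $2\lambda^2dk$ useful arcs.

At most $\gamma k/\ell=\lambda^2k/2$ vertices have $|S_x|>\ell$, and at most $\lambda^2dk$ arcs are incident to them. Hence more than a $\lambda^2$ fraction of all $dk$ arcs are useful and have at most $\ell$ labels at each end. For $x\in U$, choose $f(x)$ and $f'(x)$ independently and uniformly from $S_x$, and label the other vertices arbitrarily. Each such arc is satisfied with probability at least $1/\ell^2$. The repeated game therefore has value greater than $\lambda^2/\ell^2$, a contradiction. ∎

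### 3.2 Proof of Theorem 3.1

We will represent each element of $Z$ by all members of a coset in a cyclic group. The next lemma shows that a constant fraction of the coset can do the work of the whole coset.

**Lemma 3.3.** *Let $H$ be a finite abelian group such that every prime factor of $|H|$ exceeds $L$. If $Y\subseteq H$ and $|Y|\ge2|H|/L$, then $LY=H$.*

*Proof.* If the subgroup $J$ in (F4) were proper, then $|J|\le|H|/L$, and so $|LY|\ge2|H|-(L-1)|H|/L>|H|$. Thus $J=H$, which means that $LY=H$. ∎

*Proof of Theorem 3.1.* Let $L:=\lceil8/\varepsilon\rceil$, $\delta:=2/L$, and $\gamma:=L!$. Then $4\delta\le\varepsilon$, and $\gamma\ge12L^4$ because $L\ge9$. Take an instance from Lemma 3.2 with these parameters.

*The construction.* Assign to the rules $\rho$ distinct primes $p_\rho>\gamma k$, using the smallest such primes, and let $Q$ be their product. By the Chinese remainder theorem, we identify $\mathbb Z_Q$ with $\prod_\rho\mathbb Z_{p_\rho}$, which has one coordinate per rule. For $z\in Z$, define:

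- $h_z$ to be $1$ in the coordinates of the rules with head $z$, and $0$ elsewhere;
- $H_z$ to be the subgroup of vectors that vanish outside the coordinates of the rules whose body contains $z$.

A *type* of $z$ is a pair $(z,w)$, where $w$ is an integer with $LQ\le w<2LQ$ and $w\bmod Q\in h_z+H_z$. Thus $z$ has $L|H_z|$ types, with $L$ for each residue. Let $X:=\max_z|H_z|$. For every type $(z,w)$, create $\gamma k\lceil X/|H_z|\rceil$ goods of size $w$, and say that they *belong to* $z$. Between $L\gamma kX$ and $2L\gamma kX$ goods belong to each element. Finally, set
$$B:=\gamma kQ.$$

The primes are polynomially bounded, and each $|H_z|$ is a product of at most $\Delta$ of them. Hence there are polynomially many goods, their sizes have polynomial encoding length, and the construction takes polynomial time. All sizes lie in $[LQ,2LQ)$ and $m\ge L\gamma k$, which gives (1).

*No-instances.* Suppose that some set of goods has total size $B$. It is nonempty and contains at most $\gamma k/L$ goods. Let $S$ be the set of elements to which these goods belong, so that $0<|S|\le\gamma k$. In a no-instance, $S$ is not closed, so some rule $\rho$ has its head $z$ in $S$ and its body disjoint from $S$.

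Modulo $p_\rho$, each chosen good has size $1$ if it belongs to $z$, and size $0$ otherwise. The total size is therefore congruent to an integer between $1$ and $\gamma k<p_\rho$. This is impossible, since $p_\rho$ divides $B$.

*Yes-instances.* Let $D$ be any set of at least $\varepsilon m$ goods. We first find a closed set that is well represented in $D$, then use it to control sums modulo $Q$, and finally adjust the sum to be exactly $B$.

Call a type *available* if $D$ contains at least a $\delta$ fraction of its goods. Call an element *rich* if at least a $\delta$ fraction of its types are available. If $z$ is not rich, then $D$ contains at most a $2\delta$ fraction of the goods belonging to $z$. Hence at least $(\varepsilon-2\delta)m\ge2\delta|Z|\cdot L\gamma kX$ goods belong to rich elements, and at least $\delta|Z|$ elements are rich. By Lemma 3.2, there is a nonempty closed set $S$ of at most $k$ rich elements.

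Let $H:=\sum_{z\in S}H_z$. This subgroup consists of the vectors that vanish in the coordinate of every rule whose body misses $S$. Since $S$ is closed, $h_z\in H$ for all $z\in S$. The available types of each $z\in S$ cover at least $2|H_z|/L$ residues in $h_z+H_z$. By Lemma 3.3, sums of $L$ of these residues cover $Lh_z+H_z$. Adding over $S$, we obtain:

$(*)$ *Every residue in $H$ is the total size, modulo $Q$, of a multiset of $L|S|$ available types. Any such multiset has total size less than $2L^2kQ$.*

Fix $z_0\in S$. It has at least $\delta L|H_{z_0}|=2|H_{z_0}|$ available types, so two of them have the same residue. Write their sizes as $w$ and $w+jQ$, where $1\le j<L$, and note that $w\bmod Q\in H$. Since $j$ divides $\gamma$, the number $B/j$ is a multiple of $Q$. Let
$$\tau:=\left\lfloor\frac{B/j-2L^2kQ}{w}\right\rfloor\ \ge\ \frac{\gamma k}{2L^2}-Lk-1\ \ge\ 4L^2k.$$
Take $\tau$ copies of the type $(z_0,w)$, and use $(*)$ to add types so that the total size $\sigma$ is divisible by $Q$. By the choice of $\tau$,
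$$0\le B/j-\sigma\le B/j-\tau w<2L^2kQ+w\le4L^2kQ.$$
Hence $B/j-\sigma=tQ$ for an integer $t$ with $0\le t\le\tau$.

Now take $j$ copies of this multiset, whose total size is $B-tjQ$. Replace $t$ copies of $(z_0,w)$ by $(z_0,w+jQ)$. The result is a multiset of available types of total size exactly $B$. It has at most $\gamma k/L$ members, whereas $D$ contains at least $\delta\gamma k=2\gamma k/L$ goods of every available type. It can therefore be realized by distinct goods of $D$. ∎

## 4 Strong FEF1 under Budget Constraints

We now apply Theorem 3.1 to fair division. In both reductions, the agent with the larger budget is forced to hold many goods. Whichever goods she holds, the other agent envies her in a yes-instance unless that agent's own bundle solves the Subset Sum instance.

### 4.1 Identical Valuations

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$. Under budget constraints, it is NP-hard to compute a $(1-\varepsilon)$-SEF allocation that satisfies at least one of the following conditions:*

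1. *every agent is FEF1 towards the charity;*
2. *the Nash welfare is at least $\varepsilon$ times the maximum;*
3. *the utilitarian welfare is at least $\varepsilon$ times the maximum.*

*This holds even for two agents with $v_1=v_2=s$. In particular, it holds with strong FEF1 between agents in place of $(1-\varepsilon)$-SEF.*

*Proof.* Take an instance from Theorem 3.1 with parameter $\varepsilon':=\varepsilon^3/32$, and let $\sigma:=s(M)$. The budgets are $B_1:=B$ and $B_2:=\sigma$, and both agents value each good at its size. By (1), we have $s_{\max}\le B\le\varepsilon'\sigma$ and $\varepsilon'm\ge1$. Let $o:=\mathrm{OPT}_1(M)$, so that $0<o\le B$.

Consider an allocation as in the statement. Each of the three conditions implies $u_2\ge\varepsilon^2\sigma/4$:

1. The charity is feasible for agent 2, so $u_2\ge s(C)-s_{\max}\ge\sigma-u_2-2B$. Hence $u_2\ge\sigma/4$.
2. The utilities $(o,\sigma-o)$ are attainable, so $u_1u_2\ge\varepsilon^2o(\sigma-o)$. Since $u_1\le o$, we get $u_2\ge\varepsilon^2\sigma/2$.
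3. The maximum is $\sigma$, so $u_2\ge\varepsilon\sigma-B\ge\varepsilon\sigma/2$.

As $s_{\max}\le2s_{\min}$, it follows that $|A_2|\ge\varepsilon^2m/8$. Let $R\subseteq A_2$ be the set that Definition 2.2 provides for agent 1. Then
$$|A_2\setminus R|\ge\varepsilon|A_2|-2\ge4\varepsilon'm-2\ge\varepsilon'm.$$
In a yes-instance, $A_2\setminus R$ has a subset of size $B$, so $u_1=B$. In a no-instance, $u_1\ne B$. Testing whether $u_1=B$ distinguishes the two cases. ∎

Fairness costs no welfare in these instances. If agent 1 receives a bundle of value $o$ and agent 2 receives everything else, then neither agent envies a feasible subset of the other's bundle, and both welfare measures are maximized. The loss in Theorem 4.1 is entirely computational.

### 4.2 Nearly Equal Budgets

When the budgets are close, the algorithms of Hu et al. (2026) and Lim and Teh (2026) already give the following guarantee. It extends the latter authors' observation on equal budgets.

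**Proposition 4.2.** *Let $\kappa\in[0,1)$. Under budget constraints with $\min_iB_i\ge(1-\kappa)\max_iB_i$, every FEF1 allocation is $\kappa$-SEF.*

*Proof.* Remove the $\lceil\kappa|A_j|\rceil$ largest goods from $A_j$. The remainder has size at most $(1-\kappa)s(A_j)\le B_i$, so it is feasible for agent $i$. By FEF1, removing at most one further good leaves a set that she values at most $u_i$. ∎

The fraction $\kappa$ cannot be reduced by more than a factor of $1+2\kappa$.

**Theorem 4.3.** *Fix rationals $\kappa\in(0,1)$ and $0\le\theta<\kappa/(1+2\kappa)$. Under budget constraints, it is NP-hard to compute a $\theta$-SEF allocation in which every agent is FEF1 towards the charity, even for two agents with $(1-\kappa)B_2\le B_1\le B_2$.*

For example, if the budgets differ by at most 1%, then $\theta=0.01$ is tractable and $\theta=0.0098$ is NP-hard. The idea is to fill both budgets almost entirely with large goods, while choosing the values so that agent 2 must still take about half of the Subset Sum instance.

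*Proof.* Define $\varepsilon\in(0,1/4]$ by $\theta(1+2\kappa)/(2\kappa)=1/2-2\varepsilon$. Take an instance $(M_0,B)$ from Theorem 3.1 with parameter $\varepsilon$, and call its $m_0$ goods *small*. Let $h:=\lceil\sqrt{m_0}\rceil$. We may assume that $\varepsilon m_0\ge h+6$, since instances with boundedly many goods can be solved directly. Let
$$W:=s(M_0)+1,\qquad P_2:=\left\lceil\frac{m_0}{2\kappa}\right\rceil,\qquad P_1:=\lceil(1-\kappa)(P_2+1)\rceil.$$
Then $B<W$ and $P_2-P_1\ge m_0/2-2>0$. Add $3P_2$ *large* goods of size $W$, and set
$$B_1:=P_1W+B,\qquad B_2:=P_2W+s(M_0).$$
These budgets satisfy $(1-\kappa)B_2\le B_1\le B_2$. Agent 1 values each good at its size. Agent 2 values each small good at $1$ and each large good at $h$.

Consider an allocation as in the statement. Suppose that $A_2$ has $x$ large and $y$ small goods, and that the charity has $y'$ small goods. Each agent holds at most $P_2$ large goods, so the charity contains at least $P_2$ of them. Any $P_2$ large goods together with all small goods of the charity are feasible for agent 2, so $hx+y\ge h(P_2-1)+y'$. Since $y\le m_0\le h^2$ and $x\le P_2$, this yields
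$$x\ge P_2-1-h\qquad\text{and}\qquad y\ge y'-h.\tag{3}$$

The set $R\subseteq A_2$ that Definition 2.2 provides for agent 1 satisfies
$$|R|\le\theta(P_2+m_0)+2\le(1/2-2\varepsilon)m_0+3.$$
By (3), the number of large goods in $A_2\setminus R$ is at least
$$x-|R|\ge P_1+2\varepsilon m_0-h-6\ge P_1.$$
Hence $u_1\ge P_1W$. All small goods together have size less than $W$, so agent 1 holds exactly $P_1$ large goods. Her small goods then have total size at most $B$, and by (1) there are at most $\varepsilon m_0$ of them. Thus $y+y'\ge(1-\varepsilon)m_0$. By (3), the number of small goods in $A_2\setminus R$ is at least
$$\frac{(1-\varepsilon)m_0-h}{2}-|R|\ \ge\ \frac32\varepsilon m_0-\frac h2-3\ \ge\ \varepsilon m_0.$$

In a yes-instance, $A_2\setminus R$ therefore has a subset of size $P_1W+B$, so $u_1=B_1$. In a no-instance, no bundle has size $B_1$, since reducing modulo $W$ shows that its small goods would have total size $B$. Testing whether $u_1=B_1$ distinguishes the two cases. ∎

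## 5 The Threshold for Oracle Accuracy

We now turn to FEF1 itself, under arbitrary downward-closed constraints. The valuations are given explicitly, and each $\mathcal F_i$ is accessed through a membership oracle and an optimization oracle. An optimization oracle with *error* $\eta$ returns, for any $D\subseteq M$, a feasible set $K_i(D)\subseteq D$ of value at least $(1-\eta)\mathrm{OPT}_i(D)$. We count queries to both oracles. Lim and Teh (2026, Theorem 4.7) proved that error $c/m$ requires $2^{\Omega(m)}$ queries for every constant $c>2$, even for one agent.

**Theorem 5.1.**

*(a) For $n$ agents and error $1/m$, an FEF1 allocation can be computed with $O(n^2m^3)$ queries.*

*(b) For every constant $c>1$ and error $c/m$, any randomized algorithm that finds an FEF1 allocation with probability at least $2/3$ makes $2^{\Omega(m)}$ queries in the worst case. This holds even for two agents with the same valuation and the same feasible family.*

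*(c) For one agent and error $2(m-1)/m^2$, an FEF1 allocation can be computed with $m$ queries.*

Part (b) extends to more agents by adding agents for whom only the empty bundle is feasible. Like the lower bound of Lim and Teh, it hides a random feasible set among goods with two nearly equal values. What is new is the use of three valuable goods and a second agent, which prevent anyone from blocking the hidden set by taking a part of it. The hidden set can then contain almost all goods.

*Proof of (b).* Fix a rational $\xi\in(0,1/2]$ with $1+2\xi<c$. For large $m$, let $\ell:=\lceil(1+2\xi)m/c\rceil$, so that $\binom{m-5}{\ell}=2^{\Omega(m)}$. There are three *prizes* of value $V:=\ell+1+\xi/2$, two *high* goods of value $1+\xi$, and $m-5$ *low* goods of value $1$. Let $\mathcal G$ consist of:

- all sets of prizes;
- all sets of at most $\ell+1$ low goods;
- all sets with no prize and at most $\ell-2$ low goods.

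Choose a set $Y$ of $\ell$ low goods uniformly at random, and let $T$ be $Y$ together with both high goods. Both agents have the downward-closed family $\mathcal F:=\mathcal G\cup2^T$.

We claim that every FEF1 allocation has a bundle outside $\mathcal G$. Suppose that both bundles lie in $\mathcal G$. If both contain only prizes, then some agent has utility at most $V$. The charity contains $T$, which is worth $\ell+1+\xi>V$ without its best good, so FEF1 fails. Otherwise, some agent holds no prize and has utility at most $\ell+1<V$. Two prizes then lie together in the charity or in the other bundle, and FEF1 fails again.

Call a set *revealing* if it contains at most $\ell$ low goods, at least $\ell-1$ of which lie in $Y$. Every member of $\mathcal F\setminus\mathcal G$ is revealing. Any fixed set is revealing with probability at most $m^2/\binom{m-5}{\ell}$.

On a revealing set $D$, let the optimization oracle answer optimally. On any other set, let it return a most valuable member of $\mathcal G$ within $D$, chosen independently of $Y$. This answer can be suboptimal only if $D$ contains a member of $\mathcal F\setminus\mathcal G$. Since $D$ is not revealing, it then has at least $\ell+1$ low goods, and the approximation ratio is at least
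$$\frac{\ell+1}{\ell+2+2\xi}\ge1-\frac{1+2\xi}{\ell}\ge1-\frac cm.$$

Consider an algorithm that makes at most $q$ queries, and fix its random choices. Simulate it for up to $q$ queries, answering according to $\mathcal G$. Unless one of its queries or one of its two output bundles is revealing, it behaves identically on the true instance and fails. By averaging, its success probability for some $Y$ is at most $(q+2)m^2/\binom{m-5}{\ell}$. Hence $q=2^{\Omega(m)}$. ∎

Part (a) only retunes the known algorithm, by separating the error of the oracle from the gain required for an update. We use the one-pass form of Hu et al. (2026), together with the following counting bound (Lim and Teh, 2026, Theorem 3.7 and Lemma 3.9; Hu et al., 2026, Lemmas 4.3 and 4.4). Suppose that each replacement of an agent's bundle does one of two things:

- it raises her utility from $u$ to more than $u/(1-\delta)$; or
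- it gives her a set $T$ without a least valuable good, where $v_i(T)-\max_{g\in T}v_i(g)$ exceeds her current utility.

Then her bundle is replaced $O(m^2+m/\delta)$ times.

*Proof of (a).* Every allocation is FEF1 if $m=1$, so let $m\ge2$ and $\delta:=1/m^2$. Say that agent $i$ *desires* a feasible set $T$ if $(1-\delta)v_i(T)>u_i$. If she does not desire $K_i(D)$, then
$$u_i\ge\beta\cdot\mathrm{OPT}_i(D),\qquad\text{where }\beta:=\left(1-\frac1{m^2}\right)\left(1-\frac1m\right)\ge1-\frac1{m-1}.\tag{4}$$
A best good in a set of at most $m-1$ goods carries at least a $1/(m-1)$ fraction of its value. So (4) implies the FEF1 condition for every feasible subset of $D$ other than $M$.

Start with empty bundles. While some agent $i$ desires $K_i(C)$, let $T$ be this set, and process each agent $j$ once:

1. If $T\notin\mathcal F_j$ and $j$ desires $K_j(T)$, replace $T$ by $K_j(T)$.
2. If now $T\in\mathcal F_j$, delete a good of least value to $j$ as long as $v_j(T)-\max_{g\in T}v_j(g)>u_j$.

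Then give $T$ to the last agent who selected or changed it, and return her old bundle to the charity.

After her turn, agent $j$ is FEF1 towards $T$. If $T\notin\mathcal F_j$, this follows from (4). If $T\in\mathcal F_j$, it follows because $v_j(T)-\max_{g\in T}v_j(g)$ is monotone under inclusion. The property persists as $T$ shrinks and utilities grow, so the allocation stays FEF1 between agents.

At termination, (4) holds with $D=C$, which gives FEF1 towards the charity if $C\ne M$. If $C=M$, all utilities are zero, so (4) and $\beta>0$ give $\mathrm{OPT}_i(M)=0$ for all $i$, and FEF1 holds as well. By the counting bound, there are $O(nm^3)$ iterations, each with $O(n)$ queries. ∎

A single agent can do better by favoring bundles of many goods, since these leave fewer goods in the charity.

*Proof of (c).* Write $v$ for the valuation and $\eta:=2(m-1)/m^2$. For each value $t$ of a good, query the set $D_t:=\{g:v(g)\le t\}$. Among the answers, output a set $A$ maximizing the *score* $v(A)-\frac12\max_{g\in A}v(g)$, where the empty set has score zero.

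Suppose that a feasible set $T\subseteq M\setminus A$ violates FEF1. Scale the values so that $v(T)=1$, and let $t:=\max_{g\in T}v(g)$ and $x:=1-v(A)$. Then $x>t\ge1/|T|$. Since $T\subseteq D_t$, the answer for $D_t$ has value at least $1-\eta>0$. Its score is thus positive and at least $1-\eta-t/2$. In particular, $A$ is nonempty, and
$$1-x-\frac{1-x}{2|A|}\ \ge\ 1-\eta-\frac t2\ >\ 1-\eta-\frac x2.$$
Rearranging, and using $2\le|A|+|T|\le m$, we obtain
$$2\eta>x+\frac{1-x}{|A|}\ge\frac{|A|+|T|-1}{|A|\,|T|}\ge\frac{4(|A|+|T|-1)}{(|A|+|T|)^2}\ge\frac{4(m-1)}{m^2}=2\eta,$$
a contradiction. ∎

## 6 Conclusion

We have shown that, unless $\mathrm P=\mathrm{NP}$, the efficient algorithms for FEF1 under budget constraints cannot be strengthened to give strong FEF1 between agents, even for two agents. We have also located the oracle error at which computing FEF1 allocations starts to require exponentially many queries.

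Some questions remain. Theorem 4.1 uses identical valuations with distant budgets, whereas Theorem 4.3 uses close budgets with different valuations. We do not know whether hardness holds with identical valuations and close budgets together. For fixed $\kappa$, the complexity for $\kappa/(1+2\kappa)\le\theta<\kappa$ is open, as is the boundary case $c=2$ for one agent. Finally, it would be interesting to know whether Theorem 3.1 holds with $\varepsilon=m^{-a}$ for some constant $a>0$.

## References

S. Barman, A. Khan, S. Shyam, and K. V. N. Sreenivas. Guaranteeing envy-freeness under generalized assignment constraints. arXiv:2305.01339, 2023.

S. Barman and M. Suzuki. Compatibility of fairness and Nash welfare under subadditive valuations. arXiv:2407.12461, 2024.

H. Bennett, D. Reichman, and I. Shinkar. On percolation and NP-hardness. ECCC TR15-132, revision 1, 2016.

I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

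A. Dror, M. Feldman, and E. Segal-Halevi. On fair division under heterogeneous matroid constraints. In *AAAI*, 2021.

U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. *SIAM Journal on Computing*, 32(1), 2002.

U. Feige and J. Kilian. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57(2), 1998.

O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences*, 22(3), 1981.

C. Grüne and L. Wulf. The complexity of blocking all solutions. arXiv:2502.05348, 2025.

T. Holenstein. Parallel repetition: Simplification and the no-signaling case. *Theory of Computing*, 5, 2009.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43(4), 2006.

T. Hu, L. Mei, and G. Zhang. Computing EF1 allocations under budget constraints in polynomial time. arXiv:2611.12740, 2026.

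J. Kun and L. Reyzin. On coloring resilient graphs. arXiv:1402.4376, 2014.

E. Lim and N. Teh. Computing feasible EF1 allocations under generalized assignment constraints. arXiv:2611.34488, 2026.

C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5), 1994.

M. B. Nathanson. *Additive Number Theory: Inverse Problems and the Geometry of Sumsets*. Springer, 1996.

E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4, 1994.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

X. Wu, B. Li, and J. Gan. Budget-feasible maximum Nash social welfare is almost envy-free. In *IJCAI*, 2021.
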